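\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Out}{\widehat{\Theta}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}

\title{Good local minima are hard to find:\\
The slow rate for polynomial-time M-estimators\\ in sparse linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression with an unrestricted design, Zhang, Wainwright
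and Jordan showed that least squares with any coordinate-separable penalty
has \emph{some} local minimum whose prediction error is of the slow order
$1/\sqrt n$. A nonconvex criterion can also have much better local minima,
and their theorem does not prevent an algorithm from finding one. We prove
that, unless $\NP=\RP$, \emph{every} local minimum found in polynomial time
has worst-case error at least $n^{-1/2-\eps}$ for infinitely many $n$, already
at sparsity $n^\eps$, for each fixed $\eps>0$. The solution may be dense, and
the penalty may be non-separable and depend arbitrarily on the responses. We
ask only that it not increase when a coordinate moves toward zero. The Lasso
attains the exponent $1/2$, and the complexity assumption is necessary: a
polynomial-time estimator of this type with a better exponent exists if and
only if $\NP=\RP$. The bound applies in particular to all polynomial-time
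descent methods, whatever their initialization.
\end{abstract}

\section{Introduction}

A nonconvex criterion defines an estimator only after we say which of its
local minima is to be used. In practice an algorithm makes this choice, and it
need not return either the best local minimum or the worst. This paper
determines the worst-case rate of prediction for the local minima that
efficient algorithms can reach in sparse regression.

We observe a deterministic design $X\in\R^{n\times d}$ and a response
\begin{equation}\label{eq:model}
 y=X\theta^*+w,\qquad w\sim N(0,\sigma^2I_n).
\end{equation}
All designs in this paper are \emph{column normalized}, meaning that
$\|X_j\|_2\le\sqrt n$ for each column $X_j$. The unknown vector lies in
$\Ball_0(k)\cap\Ball_1(R)$: it has at most $k$ nonzero entries and
$\ell_1$-norm at most $R$. A candidate $\theta$ is judged by its prediction
error
\[
 \err(\theta):=\tfrac1n\|X(\theta-\theta^*)\|_2^2 .
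\]
On every design, best subset selection attains the fast rate
$\sigma^2k\log(d)/n$, and the Lasso attains the slow rate
$\sigma R\sqrt{\log(d)/n}$; see, for example, \cite{RWY11}. Many procedures
lie between these two. They use a nonconvex penalty, or weights learned from a
pilot fit, or a least-squares refit on selected variables. We ask whether any
of them can improve on the slow rate in polynomial time.

\subsection{Lower bounds for the Lasso and for separable M-estimators}

Foygel and Srebro \cite{FS11} and Dalalyan et al.\ \cite{DHL17} gave designs
on which the Lasso has error of order $1/\sqrt n$. Bellec \cite{Bel18} showed
that a compatibility condition is necessary for its fast rate, and Kelner et
al.\ \cite{KKMR21} proved lower bounds for preconditioned versions of it.

The closest result to ours is Theorem~1 of Zhang, Wainwright and Jordan
\cite{ZWJ17}, which concerns the criterion
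\begin{equation}\label{eq:loss}
 L(\theta;\lambda)=\tfrac1n\|y-X\theta\|_2^2+\lambda\rho(\theta).
\end{equation}
There $\rho(\theta)=\sum_j\rho_j(\theta_j)$, and each $\rho_j$ is even,
vanishes at zero and is nondecreasing on $[0,\infty)$. For $d\ge n\ge4$,
$k\ge2$ and $R\ge8\sigma/\sqrt n$, they construct a design on which every such
penalty satisfies
\begin{equation}\label{eq:zwj}
 \sup_{\theta^*\in\Ball_0(k)\cap\Ball_1(R)}
 \E\Big[\inf_{\lambda\ge0}\ \sup_{\theta\text{ local minimum}}\err(\theta)\Big]
 \ \ge\ c\,\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}.
\end{equation}
For convex penalties they replace the inner supremum by an infimum. This cannot
be done in general, since the global minimum of the $\ell_0$-penalized
criterion attains the fast rate. Their Theorem~2 treats one idealized descent
scheme with small steps, a Gaussian starting point and a sufficiently smooth
penalty, and they suggest that all first-order methods should behave in the
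same way. In both theorems the function $\rho$ is fixed before $y$ is seen.

\subsection{Complexity-theoretic lower bounds}

Global minimization of \eqref{eq:loss} is NP-hard for concave penalties
\cite{GWYY15}, but this does not limit the statistical quality of local
minima. Lower bounds on prediction error from worst-case assumptions have
concerned sparse outputs. Zhang et al.\ \cite{ZWJ14} treat $k$-sparse
estimates, and Gupte et al.\ \cite{GVV24} obtain related bounds from lattice
problems. Foster et al.\ \cite{FKT15} allow $k\,2^{\log^{1-\delta}d}$ nonzero
entries under a quasipolynomial-time assumption. Lin et al.\ \cite{LMW26}
relate the necessary support size to the condition number under the small-set
expansion hypothesis. A local minimum of \eqref{eq:loss}, however, may have
full support.

Buhai et al.\ \cite{BDT24} and Kelner et al.\ \cite{KKMR24} cover arbitrary
dense estimators under an average-case conjecture on sparse PCA. The gap they
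obtain is a factor of about $k$, which is far from the slow rate when $k$ is a
small power of $n$.

\subsection{Main results of this paper}

We replace the worst local minimum in \eqref{eq:zwj} by the best one that a
polynomial-time algorithm finds, and we let the penalty be chosen after $y$ is
observed. Assuming $\NP\ne\RP$, Theorem~\ref{thm:main} shows that the error is
then at least
\[
 n^{-\eps}\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}
\]
for any fixed $\eps>0$, as soon as $k\ge n^\eps$ and
$R\ge\sigma n^{\eps-1/2}$. Separability is not needed. The exponent is
optimal, and Corollary~\ref{cor:iff} shows that its optimality is equivalent
to $\NP\neq\RP$. Corollary~\ref{cor:descent} gives a conditional answer to the
question on first-order methods, for all methods that run in polynomial time.

The theorem does not contain \eqref{eq:zwj} as a special case. It needs a
complexity assumption and unbounded $k$, and both are unavoidable, since
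otherwise best subset selection runs in polynomial time. It also loses the
factor $n^\eps$ and is asserted for infinitely many $n$.

The proof shows that an accurate local minimum yields a solution of a certain
linear system with few entries above the noise level, even if the minimum
itself is dense. We then construct systems for which such a solution certifies
that a Boolean formula is satisfiable. Over $\F_2$, hardness of finding sparse
solutions within a nearly linear factor is due to Song (see \cite{Gao26}). For
sparse and compressible vectors in real subspaces, see \cite{BGLR24,Bha26}.
Reaching the exponent $1/2$ requires nearly sharp control of the
\emph{magnitudes} of the entries as well as their number, so we give a separate
construction with a full proof.

This construction draws on several known ideas. These are the lossless
expanders of Kalev and Ta-Shma \cite{KT22}, the $\ell_1$-isometry property of
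expanders \cite{BGIKS08}, expander closures \cite{AR01}, row-versus-column
tests \cite{BS06}, proof composition \cite{AS98}, and gap amplification by
products \cite{ABSS97}. A product followed by a lossless compression also
appears, for subspaces, in \cite{FG15}.

Section~\ref{sec:background} defines the class of estimators and records the
upper bounds. Section~\ref{sec:results} states the results,
Section~\ref{sec:proofs} proves them, and Section~\ref{sec:discussion} lists
open questions. The technical lemmas are proved in the appendices.

\section{Background and problem set-up}\label{sec:background}

\subsection{Least squares with monotone regularizers}

Call $\rho:\R^d\to(-\infty,+\infty]$ \emph{monotone} if its value never
increases when one coordinate is multiplied by a number in $[0,1]$. We
consider only local minima at which $L$ is finite. The regularizer may depend
on $(X,y)$ in any way. Here are some examples.

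\paragraph{Separable penalties:} All penalties allowed in \eqref{eq:zwj} are
monotone. They include the Lasso, ridge, bridge, SCAD, MCP and $\ell_0$
penalties.

\paragraph{Adaptive penalties:} The adaptive Lasso with any pilot estimate is
covered, as is every stage of an iteratively reweighted $\ell_1$ or $\ell_2$
method.

\paragraph{Selection and refitting:} A least-squares fit on a data-dependent
set $S$, of any size, minimizes \eqref{eq:loss} when $\rho$ is zero on vectors
supported in $S$ and infinite elsewhere. This covers stepwise regression and
orthogonal matching pursuit.

\paragraph{Non-separable penalties:} The group Lasso, its nonconvex variants,
SLOPE, and $\ell_0$ or $\ell_q$ constraints are all monotone.

\medskip
An algorithm returns local minima only approximately, so we work with a
property that tolerates numerical error. Put
\[
 s:=\frac{\sigma}{\sqrt n},\qquad g_j(\theta):=\tfrac1nX_j^\top(y-X\theta).
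\]
Coordinate $j$ of $\theta$ is \emph{inflated} if
\begin{equation}\label{eq:inflated}
 |\theta_j|\ge s\quad\text{and}\quad\sign(\theta_j)\,g_j(\theta)\le-s .
\end{equation}
Shrinking such a coordinate improves the fit. Let $N(\theta)$ be the number of
inflated coordinates. This number does not refer to any penalty.

\begin{proposition}\label{prop:shrink}
Let $\rho$ be monotone and $\lambda\ge0$. Then $N(\theta)=0$ in each of the
following cases.
\begin{enumerate}[(a)]
\item $\|\theta-\tilde\theta\|_1<s$ for some $\tilde\theta$ with
$\tilde\theta_jg_j(\tilde\theta)\ge0$ for all $j$. Every local minimum
$\tilde\theta$ of $L(\cdot\,;\lambda)$ satisfies this sign condition.
\item $L(\theta;\lambda)$ is finite, and no change of a single coordinate by
$\pm s$ lowers it by $\sigma^2/n$ or more.
\end{enumerate}
\end{proposition}

\subsection{Prediction error in polynomial time}

A \emph{polynomial-time procedure} is a randomized algorithm that receives
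$(X,k,\sigma,R)$ in rational form, together with $y$ rounded to polynomially
many binary places. In time polynomial in the input length it prints a
nonempty list $\Out$ of rational vectors. The list may hold the results for
many penalties, tuning parameters and starting points. We call the procedure a
\emph{polynomial-time M-estimator} if, almost surely, $N(\theta)=0$ for all
$\theta\in\Out$. The penalties themselves need not be efficiently computable.

Recall that $\NP\ne\RP$ says that no randomized polynomial-time algorithm
decides satisfiability. It is equivalent to $\NP\not\subseteq\mathbf{BPP}$.
The standard upper bounds take the following form in this setting.

\begin{proposition}\label{prop:upper}
Let $d\ge n\ge2$. There is a universal constant $C$ for which the following
bounds hold with probability at least $1-2/n$, for every design and every
$\theta^*\in\Ball_0(k)\cap\Ball_1(R)$.
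\begin{enumerate}[(a)]
\item Some polynomial-time M-estimator returns one vector, with error at most
$C\min\{\sigma^2,\sigma R\sqrt{\log(d)/n}\}$.
\item If $\NP=\RP$, some polynomial-time M-estimator returns one vector, with
error at most $C\sigma^2k\log(d)/n$.
\end{enumerate}
\end{proposition}

\noindent Both propositions are proved in Appendix~\ref{app:props}.

\section{Main results}\label{sec:results}

\subsection{A general lower bound}

A \emph{scaling} assigns to each $n$ integers $d\ge n$ and $k\le d$ and
positive rationals $\sigma$ and $R$. We require that these be computable in
time polynomial in $n$, and that $d$ be polynomially bounded.

\begin{theorem}\label{thm:main}
Assume $\NP\ne\RP$. Fix $\eps\in(0,1)$ and a scaling with $k\ge n^\eps$ and
$R\ge\sigma n^{\eps-1/2}$. There is a sequence of column-normalized designs
$X\in\mathbb{Q}^{n\times d}$ and vectors
$\theta^*\in\Ball_0(k)\cap\Ball_1(R)$, indexed by $n$, with the following
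property. For every polynomial-time procedure there are infinitely many $n$
such that, with probability at least $1-1/n$,
\begin{subequations}
\begin{equation}\label{eq:main}
 \min_{\theta\in\Out}\Big\{\err(\theta)+\frac{\sigma^2}{n}N(\theta)\Big\}
 \ \ge\ n^{-\eps}\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}.
\end{equation}
In particular, every polynomial-time M-estimator satisfies, for infinitely
many $n$,
\begin{equation}\label{eq:mainM}
 \E\Big[\min_{\theta\in\Out}\err(\theta)\Big]
 \ \ge\ \frac{n^{-\eps}}2\min\Big\{\sigma^2,\frac{\sigma R}{\sqrt n}\Big\}.
\end{equation}
\end{subequations}
\end{theorem}

\noindent The proof is in Section~\ref{sec:proofmain}.

The minimum over $\Out$ lets an oracle who knows $\theta^*$ choose among
everything that was computed. It plays the part of the infimum over $\lambda$
in \eqref{eq:zwj}, and it extends to the penalty and to the local minimum. By
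Proposition~\ref{prop:upper}(a), the bound \eqref{eq:mainM} is sharp up to a
factor of order $n^\eps\sqrt{\log d}$ over the whole stated range of $R$. For
$R\ge\sigma\sqrt n$ it says that no polynomial-time M-estimator gains a power
of $n$ over ordinary least squares. Since $N(\theta)\le\|\theta\|_0$, the
bound \eqref{eq:main} also applies to sparse outputs that are not local minima
of any criterion.

When $k$ is small, these designs do have accurate local minima, for instance
the best subset estimate. The obstacle is to find one, as the next statement
makes exact.

\begin{corollary}\label{cor:iff}
Let $d=n$, $\sigma=R=1$ and $k=\lceil n^\alpha\rceil$, where
$\alpha\in(0,1/2)$ is rational. The following are equivalent.
\begin{enumerate}[(i)]
\item For some $c>0$, some polynomial-time M-estimator has error
$O(n^{-1/2-c})$ with probability at least $1/2$, uniformly over designs and
over $\theta^*\in\Ball_0(k)\cap\Ball_1(1)$.
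\item $\NP=\RP$.
\end{enumerate}
\end{corollary}

\subsection{Lower bounds for local descent methods}

Consider an iterative method that runs for polynomial time. It may use
derivatives of any order, long steps, coordinate swaps, annealing, warm starts
along a path of penalties, and any efficiently generated initializations.

\begin{corollary}\label{cor:descent}
Under the assumptions and on the instances of Theorem~\ref{thm:main}, any such
method has the following property for infinitely many $n$, with probability at
least $1-1/n$. Let $\theta$ be any iterate with
$\err(\theta)<n^{-\eps}\min\{\sigma^2,\sigma R/\sqrt n\}$. Then, for all
monotone $\rho$ and all $\lambda\ge0$ simultaneously,
\begin{enumerate}[(a)]
\item $\theta$ is at $\ell_1$-distance at least $\sigma/\sqrt n$ from every
local minimum of $L(\cdot\,;\lambda)$;
\item if $L(\theta;\lambda)$ is finite, a single-coordinate step lowers it by
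at least $\sigma^2/n$.
\end{enumerate}
\end{corollary}

Thus an iterate that beats the slow rate has not converged.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

A \emph{formula} is a 3-CNF formula on $m\ge2$ variables without repeated
clauses. The designs are built from the following linear systems.

\begin{lemma}\label{lem:gap}
For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following
property. Given a formula and an integer $D\ge m^{C_\gamma}$, one can construct
in time polynomial in $D$ an integer system $Au=b$ in $D$ unknowns such that:
\begin{enumerate}[(a)]
\item if the formula is satisfiable, there is an integer solution $u^*$ with
$\|u^*\|_1\le D^\gamma$;
\item otherwise, every real solution has at least $D^{1-\gamma}$ entries of
absolute value at least $1/D$.
\end{enumerate}
\end{lemma}

\noindent See Section~\ref{sec:gap} for the proof.

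\paragraph{The design.}
Fix a rational $\gamma\in(0,\eps/5]$, let $n$ be a perfect square, and set
\[
 B:=\min\{n,R/s\},\qquad D:=\lfloor Bn^{-3\gamma}\rfloor,\qquad
 q:=\lfloor n^\gamma\rfloor .
\]
Then $n^\eps\le B\le n$, and the right side of \eqref{eq:main} equals
$s^2Bn^{-\eps}$. For large $n$,
\begin{equation}\label{eq:params}
 D\ge n^\gamma,\quad Dq\le n,\quad qD^\gamma\le k,\quad
 2qD^{1+\gamma}\le B,\quad D^{1-\gamma}\ge Bn^{-\eps}.
\end{equation}
Take a formula with $m^{C_\gamma}\le n^\gamma$ and its system $Au=b$, and
suppose that this system has a real solution. Find a rational solution
$u^\circ$ by Gaussian elimination.

Index the first $Dq$ coordinates of $\R^n$ by pairs $(j,i)\in[D]\times[q]$.
For $u\in\R^D$, define $\bar u\in\R^n$ by $\bar u_{ji}=u_j$, with the remaining
entries zero. Let $\Pi$ be the orthogonal projector onto the orthogonal
complement of $\{\bar u:Au=0\}$, and put
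\[
 X:=\sqrt n\,[\,\Pi\ \ 0\,]\in\R^{n\times d},\qquad
 \theta^\circ:=2sD\,\bar u^\circ,\qquad y:=\sqrt n\,\Pi\theta^\circ+w .
\]
The matrix $X$ is rational and column normalized. Both $X$ and the mean of $y$
can be computed in polynomial time.

If the formula is satisfiable, let $\theta^*$ be $2sD\,\bar u^*$ padded with
zeros. Since $A(u^*-u^\circ)=0$, we have $y=X\theta^*+w$. By
Lemma~\ref{lem:gap}(a) and \eqref{eq:params},
\[
 \|\theta^*\|_0\le qD^\gamma\le k,\qquad
 \|\theta^*\|_1\le2sqD^{1+\gamma}\le sB\le R .
\]
So we can simulate a valid instance of \eqref{eq:model} without knowing
$\theta^*$.

\paragraph{The noise.}
Let $\mathcal E$ be the event that for each $j\in[D]$ there are $i,i'\in[q]$
with $(\Pi w)_{ji}\le-2\sigma$ and $(\Pi w)_{ji'}\ge2\sigma$. The range of
$I-\Pi$ lies in $\{\bar u:u\in\R^D\}$, and the projector onto the latter space
has diagonal entries at most $1/q$. Hence $(\Pi w)_{ji}=w_{ji}-\xi_j$, where
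$\xi_j$ is a centered Gaussian of variance at most $\sigma^2/q$ that does not
depend on $i$. The event $\mathcal E$ holds if, for each $j$, we have
$|\xi_j|\le\sigma$, some $w_{ji}\le-3\sigma$ and some $w_{ji'}\ge3\sigma$.
Writing $\Phi$ for the standard normal distribution function, we get for large
$n$
\begin{equation}\label{eq:noise}
 \mathbb P[\mathcal E^c]\le2D\big(e^{-q/2}+\Phi(3)^q\big)\le n^{-2}.
\end{equation}

\paragraph{From an estimate to a solution.}
Given $\theta\in\R^d$, let $e:=\Pi(\theta_{1:n}-\theta^\circ)$. Then
\[
 \theta_{1:n}-e=\theta^\circ+(I-\Pi)(\theta_{1:n}-\theta^\circ)=2sD\,\bar u
\]
for a solution $u=u(\theta)$ of $Au=b$, which can be computed from $\theta$ in
polynomial time. Moreover $g_{1:n}(\theta)=\Pi w/\sqrt n-e$, and in the
satisfiable case $\err(\theta)=\|e\|_2^2$. We claim that on $\mathcal E$, for
every $\theta$,
\begin{equation}\label{eq:count}
 \|e\|_2^2+s^2N(\theta)\ \ge\ s^2\,\#\{j:|u_j(\theta)|\ge1/D\}.
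\end{equation}
Indeed, suppose $u_j\ge1/D$, and choose $i$ with $(\Pi w)_{ji}\le-2\sigma$. If
$|e_{ji}|\le s$, then $\theta_{ji}\ge2s-s=s$ and $g_{ji}(\theta)\le-2s+s=-s$,
so coordinate $(j,i)$ is inflated. Otherwise $e_{ji}^2>s^2$. In both cases
this coordinate contributes at least $s^2$ to the left side. The case
$u_j\le-1/D$ is symmetric, and different $j$ use different coordinates. This
proves \eqref{eq:count}.

\paragraph{The reduction.}
Fix a polynomial-time procedure. Call $n$ \emph{hard} for it if some rational
column-normalized $X$ and some $\theta^*\in\Ball_0(k)\cap\Ball_1(R)$ satisfy
\eqref{eq:main} with probability at least $1-1/n$. Suppose that only finitely
many $n$ are hard. Given a formula, take $n=m^{2C'}$, with an integer constant
$C'$ so large that $n$ is not hard and all the requirements above hold. Reject
if $Au=b$ has no solution. Otherwise run the procedure on $(X,y)$, and accept
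if, for some $\theta\in\Out$, the vector $u(\theta)$ has fewer than
$D^{1-\gamma}$ entries of absolute value at least $1/D$. The rounded response
can be sampled within total variation $n^{-2}$ in polynomial time, because
$\Phi$ can be evaluated to any polynomial number of digits in polynomial time.

By Lemma~\ref{lem:gap}(b), an unsatisfiable formula is never accepted. For a
satisfiable formula, \eqref{eq:main} fails with probability greater than
$1/n$. If it fails and $\mathcal E$ holds, then \eqref{eq:count} and
\eqref{eq:params} show that we accept. The acceptance probability is therefore
at least $1/n-2/n^2$. Repeating $O(n)$ times puts satisfiability in $\RP$,
contrary to our assumption.

Hence every procedure has infinitely many hard $n$. There are countably many
procedures, so we may list them with each appearing infinitely often. For each
entry of the list choose a hard $n$ larger than all earlier choices, and
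attach the corresponding pair $(X,\theta^*)$ to it. Use arbitrary valid pairs
for the other $n$. This gives \eqref{eq:main}, and \eqref{eq:mainM} follows
because $N$ vanishes on the output of an M-estimator. \qed

\subsection{Proof of Corollaries~\ref{cor:iff} and~\ref{cor:descent}}

If $\NP=\RP$, Proposition~\ref{prop:upper}(b) gives error
$O(n^{\alpha-1}\log n)$, so (i) holds. If $\NP\ne\RP$,
Theorem~\ref{thm:main} with $\eps<\min\{\alpha,c\}$ rules out (i). For
Corollary~\ref{cor:descent}, let $\Out$ be the list of all iterates. By
\eqref{eq:main}, an iterate with the stated error has $N(\theta)>0$, and
Proposition~\ref{prop:shrink} gives both conclusions. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}

The notation here and in Appendices~\ref{app:hash} and~\ref{app:base} is
independent of the statistical model. We write $\F=\F_p$ for a prime field and
$\|\cdot\|$ for the $\ell_1$-norm. For a real function $\nu$ on a finite set,
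$\tail_K(\nu)$ is the least norm that can remain after $K$ entries are
deleted. The image of $\nu$ under a map $f$ is
$f_*\nu(z):=\sum_{f(x)=z}\nu(x)$, and it satisfies $\|f_*\nu\|\le\|\nu\|$. The
symbols $\E_a$ and $\E_b$ denote uniform averages over $[J]$.

Maps $h_1,\dots,h_J$ on a finite set $\mathcal X$ are
\emph{$(K,\eta)$-lossless} if
\[
 \E_a|h_a(\mathcal A)|\ge(1-\eta)|\mathcal A|\qquad
 \text{for all }\mathcal A\subseteq\mathcal X\text{ with }|\mathcal A|\le K .
\]
This property persists when $\mathcal X$ is replaced by a subset, or when
further outputs are appended to the maps. We use three lemmas. The first is a
version of the theorem of Kalev and Ta-Shma \cite{KT22}, and the second
collects standard consequences of losslessness \cite{BGIKS08,AR01}. Both are
proved in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
Let $\ell,J\le p$ and $r,K$ be positive integers, and let $\eta<1$ satisfy
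$r\ell(JK)^{1/r}\le\eta J$. There are efficiently computable matrices
$h_1,\dots,h_J\in\F^{r\times\ell}$ such that, for every $v\ge1$, the maps
$Z\mapsto h_aZ$ on $\F^{\ell\times v}$ are $(K,\eta)$-lossless.
\end{lemma}

\begin{lemma}\label{lem:lossless}
Let $(h_a)$ be $(K,\eta)$-lossless on $\mathcal X$, with $\eta\le1/8$.
\begin{enumerate}[(a)]
\item For each $K$-sparse $P\ge0$ there are maps $\mathsf D_a$ such that
$\E_aP\{x:\mathsf D_a(h_a(x))\ne x\}\le\eta\|P\|$.
\item For each $K$-sparse $\nu$,
\[
 \E_a\big\|\,h_{a*}|\nu|-|h_{a*}\nu|\,\big\|
 =\|\nu\|-\E_a\|h_{a*}\nu\|\le2\eta\|\nu\|.
\]
\item Let $W_1,\dots,W_J$ be sets with $\E_a|W_a|\le K'$, where $3K'+1\le K$.
There is a set $\Lambda\subseteq\mathcal X$ with $|\Lambda|\le3K'$ such that
each $x\in\mathcal X\setminus\Lambda$ has $h_a(x)\in W_a\cup h_a(\Lambda)$ for
fewer than half of the indices $a$.
\end{enumerate}
\end{lemma}

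The third lemma, proved in Appendix~\ref{app:base}, provides a large gap but
uses too many unknowns.

\begin{lemma}\label{lem:base}
For each integer $\kappa\ge1$ there is an integer $\kappa'$ with the following
property. Given a formula and a prime $p\ge m^{64}$, one can construct in time
polynomial in $p$ an integer system $A_0u=b_0$ in $p^{\kappa'}$ unknowns. If
the formula is satisfiable, the system has a $\{0,1\}$-valued solution $u_0$
with $\|u_0\|\le p$. Otherwise, every real solution has
$\tail_{p^\kappa}(u)\ge1/p$.
\end{lemma}

We take repeated products of this system and compress the index set after each
product. The gap then grows while the number of unknowns per stage stays fixed.

\paragraph{Construction.}
Let $\kappa=\lceil2/\gamma\rceil$. For an integer $t$ put $r=\kappa t+2$ and
$\ell=r+1+\kappa'$, and fix $t$ so large that
$\kappa t\ge(1-\gamma)(\ell+3)$. Choose a prime $p$ between $D^{1/(\ell+3)}$
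and twice that number. For large $C_\gamma$, the prime $p$ exceeds $m^{64}$ and
any given constant depending on $\gamma$. With $M:=p^{\kappa t}$ we thus have
\[
 p^{\ell+2}\le D\le p^{\ell+3},\qquad D^{1-\gamma}\le M\le D,\qquad
 r\ell(pM)^{1/r}=r\ell p^{1-1/r}\le p/8 .
\]
Lemma~\ref{lem:hash} with $J=p$ gives $(M,1/8)$-lossless maps
$h_a:\F^\ell\to\F^r$, indexed by $a\in\F$. For a real function $u$ on
$\F^\ell$, define $Hu$ on $\F^{r+1}$ by $(Hu)(a,\cdot)=h_{a*}u$. Note that
$\|Hu\|\le p\|u\|$.

The unknowns are real functions $u^1,\dots,u^t$ on
$\F^\ell=\F^{r+1}\times\F^{\kappa'}$. Let $z^1$ be the indicator of
$0\in\F^{r+1}$, and write $z^{i+1}:=Hu^i$. The equations are
\begin{equation}\label{eq:product}
 A_0\,u^i(x,\cdot)=z^i(x)\,b_0\qquad(i\in[t],\ x\in\F^{r+1}).
\end{equation}
There are $tp^\ell\le D$ unknowns. We add further unknowns, constrained to be
zero, to reach $D$.

If the formula is satisfiable, $u^i=z^i\otimes u_0$ defines an integer solution
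with $\|u^i\|\le p^{2i-1}$. Its total norm is at most
$p^{2t}\le M^\gamma\le D^\gamma$, which proves (a).

\paragraph{Unsatisfiable formulas.}
We need two inequalities. First, every solution and every integer $K\ge1$
satisfy
\begin{equation}\label{eq:tail1}
 \tail_{Kp^\kappa}(u^i)\ge\tail_{K-1}(z^i)/p .
\end{equation}
Indeed, when $Kp^\kappa$ entries are deleted, fewer than $K$ of the blocks
$u^i(x,\cdot)$ lose more than $p^\kappa$ entries. By \eqref{eq:product} and
Lemma~\ref{lem:base}, each other block keeps norm at least $|z^i(x)|/p$.

Second, for every $M$-sparse $v$ and every integer $K\le M/p$,
\begin{equation}\label{eq:tail2}
 \tail_K(Hv)\ge\tfrac p4\tail_K(v).
\end{equation}
To see this, delete $K$ entries of $Hv$, and let $W_a\subseteq\F^r$ be the
deleted positions with first coordinate $a$. Lemma~\ref{lem:lossless}(c) gives
a set $\Lambda$ of size at most $3K/p\le K$. Let $v'$ be the restriction of $v$
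to the complement of $\Lambda$. Outside $W_a\cup h_a(\Lambda)$ we have
$h_{a*}v=h_{a*}v'$. By Lemma~\ref{lem:lossless}(b),
$\E_a\|h_{a*}v'\|\ge\frac34\|v'\|$. By the choice of $\Lambda$, the positions
inside $W_a\cup h_a(\Lambda)$ contribute at most $\frac12\|v'\|$ to this
average. The undeleted entries of $Hv$ therefore have norm at least
$\frac p4\|v'\|\ge\frac p4\tail_K(v)$.

Now suppose that a solution has fewer than $M$ entries of absolute value at
least $1/D$. Then each $u^i$ is within $p^\ell/D\le p^{-2}=:\delta$ of an
$M$-sparse function. Put $T_i:=\tail_{p^{\kappa i}}(u^i)$, so that
$T_t\le\delta$. Inequality \eqref{eq:tail1} with $K=1$ gives $T_1\ge1/p$. For
$i<t$, inequalities \eqref{eq:tail1} and \eqref{eq:tail2} with
$K=p^{\kappa i}$ give
\[
 T_{i+1}\ge\frac1p\Big(\frac p4(T_i-\delta)-p\delta\Big)
 =\frac{T_i}4-\frac{5\delta}4 .
\]
Hence $\delta\ge T_t\ge4^{1-t}/p-2\delta$, which is false for $p>4^t$. Since
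$M\ge D^{1-\gamma}$, this proves (b). \qed

\section{Discussion}\label{sec:discussion}

Within the class of monotone penalties, nonconvexity and adaptive tuning do
not improve the worst-case exponent of the Lasso at polynomial cost, unless
$\NP=\RP$. Three questions remain.

First, we have not proved a lower bound for all polynomial-time estimators. In
our reduction the dense vector $\theta^\circ$ predicts perfectly, and
\eqref{eq:main} says only that efficiently found vectors of this quality have
many inflated coordinates. There are known obstacles to deriving lower bounds
for unrestricted learners from NP-hardness \cite{ABX08}.

Second, we do not know whether the loss $n^\eps$ can be removed, or whether the
factor $\sqrt{\log d}$ of the upper bound is needed in this class.

Third, our procedures must handle $X$ and $y$ together in polynomial time. It
would be interesting to obtain the same exponent when unlimited preprocessing
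of the design is allowed.

\appendix

\section{Proof of Propositions~\ref{prop:shrink} and~\ref{prop:upper}}
\label{app:props}

\paragraph{Proposition~\ref{prop:shrink}.}
Moving $\theta_j$ toward zero by $t\in(0,|\theta_j|]$ does not increase $\rho$.
It changes the least-squares term by at most
$2t\sign(\theta_j)g_j(\theta)+t^2$. Letting $t\to0$ gives the sign condition at
a local minimum. At an inflated coordinate, the choice $t=s$ lowers $L$ by at
least $s^2$, which gives (b). For (a), suppose $|\theta_j|\ge s$. Then
$\tilde\theta_j$ is nonzero and has the sign of $\theta_j$, and column
normalization gives
$|g_j(\theta)-g_j(\tilde\theta)|\le\|\theta-\tilde\theta\|_1<s$. So $j$ is not
inflated. \qed

\paragraph{Proposition~\ref{prop:upper}.}
Use a rounded response $\tilde y=X\theta^*+\tilde w$ with
$\|\tilde y-y\|_2\le\sigma/2$. Rounding changes each $g_j$ by at most $s/2$, so
a vector that satisfies the sign condition for $\tilde y$ has $N=0$.

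For (a), use ordinary least squares or the Lasso, according to which term of
the minimum is smaller up to a constant. Both can be computed exactly in
polynomial time \cite{KTK80}. Least squares has error at most
$\|\tilde w\|_2^2/n$, and $\|w\|_2\le3\sigma\sqrt n$ with probability at least
$1-e^{-2n}$. For the Lasso, take a rational $\lambda$ between
$6s\sqrt{\log d}$ and $7s\sqrt{\log d}$. With probability at least $1-2/d$ we
have $\lambda\ge2\|X^\top\tilde w\|_\infty/n$. Comparing objective values at
$\hat\theta$ and $\theta^*$ then gives
\[
 \err(\hat\theta)\le\lambda\big(\|\hat\theta-\theta^*\|_1+\|\theta^*\|_1
 -\|\hat\theta\|_1\big)\le2\lambda R .
\]

For (b), the existence of a support of size at most $k$ with residual below a
given threshold is an $\NP$ question. If $\NP=\RP$, binary search and
self-reduction find an optimal support in polynomial time with probability at
least $1-2^{-n}$. Return the least-squares fit on the support found. It has
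$N=0$ in all cases. If the support is optimal, comparison with $\theta^*$ gives
$\|X(\hat\theta-\theta^*)\|_2\le2\max_{|S|\le2k}\|P_S\tilde w\|_2$, where $P_S$
projects onto the span of the columns in $S$. By Gaussian concentration and a
union bound, the right side is $O(\sigma\sqrt{k\log d})$ with probability at
least $1-1/d$. \qed

\section{Proof of Lemmas~\ref{lem:hash} and~\ref{lem:lossless}}\label{app:hash}

\subsection{Proof of Lemma~\ref{lem:hash}}

We follow the argument of \cite{KT22}, over an extension field. Identify
$\F^v$ linearly with $\mathbb K=\F_{p^v}$, and regard the rows of $Z$ as the
coefficients of a polynomial $f\in\mathbb K[x]$ of degree less than $\ell$. For
$a\in[J]\subseteq\F$ define
\[
 h_af:=\big(f(a),f'(a),\dots,f^{(r-1)}(a)\big).
\]
This is multiplication by a matrix over $\F$ that does not depend on $v$.

Let $|\mathcal A|\le K$ and $t=\lfloor(JK)^{1/r}\rfloor$, so that $t<p$. Since
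$(t+1)^r>JK$, some nonzero $Q_0\in\mathbb K[Y_0,\dots,Y_{r-1}]$, of degree at
most $t$ in each variable, vanishes on $\bigcup_ah_a(\mathcal A)$. As long as
$Q_i$ is not constant, let $Q_{i+1}$ be its derivative in the variable of
highest index that occurs in it. Because $t<p$, this sequence ends in a nonzero
constant.

Write $Q_i[f]:=Q_i(f,f',\dots,f^{(r-1)})\in\mathbb K[x]$. Its degree is less
than $rt\ell\le\eta J$. For $f\in\mathcal A$, the polynomial $Q_0[f]$ has $J$
roots and so vanishes. Let $i(f)\ge1$ be the least $i$ with $Q_i[f]\ne0$. Call
$a$ \emph{good} for $f$ if $Q_{i(f)}(h_af)\ne0$. Each $f$ has at least
$(1-\eta)J$ good indices. It suffices to show that $h_a$ is injective on those
$f\in\mathcal A$ for which $a$ is good.

Suppose $a$ is good for distinct $f$ and $g$, and $h_af=h_ag=z$. Both $i(f)$
and $i(g)$ equal the least $i$ with $Q_i(z)\ne0$. Let $Y_{j_0}$ be the variable
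of highest index in $Q_{i-1}$. Changing one argument at a time gives
\[
 0=Q_{i-1}[f]-Q_{i-1}[g]=\sum_{j\le j_0}G_j\cdot(f-g)^{(j)},
\]
where $G_j\in\mathbb K[x]$ and $G_j(a)=(\partial Q_{i-1}/\partial Y_j)(z)$. In
particular $G_{j_0}(a)=Q_i(z)\ne0$. Let $\mu$ be the order of vanishing of
$f-g$ at $a$. Then $\mu<\ell\le p$, and $\mu\ge r$ because $h_af=h_ag$. So
$(f-g)^{(j)}$ has order exactly $\mu-j$ for each $j<r$. The term $j=j_0$ has
order $\mu-j_0$ and all other terms have higher order. The sum cannot vanish,
which is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:lossless}}

(a) Order the support of $P$ by decreasing weight. Let $\mathsf D_a(z)$ be the
first preimage of $z$ in this order, and define it arbitrarily if there is
none. An initial segment $\mathcal A$ contains exactly
$|\mathcal A|-|h_a(\mathcal A)|$ wrongly decoded points, which is at most
$\eta|\mathcal A|$ on average. The function $P$ is a nonnegative combination of
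indicators of initial segments, and the claim follows.

(b) The equality holds because $h_{a*}|\nu|\ge|h_{a*}\nu|$ pointwise. Apply (a)
with $P=|\nu|$. The map $h_a$ is injective on the correctly decoded points, so
$\|h_{a*}\nu\|$ is at least $\|\nu\|$ minus twice the weight of the others.

(c) Start with $\Lambda=\emptyset$, and add violating points one at a time.
After $i$ additions, $\E_a|W_a\cup h_a(\Lambda)|\le K'+i/2$. If $i\le K$,
losslessness gives $7i/8\le K'+i/2$, so $i\le8K'/3$. The process therefore
cannot reach $i=\lfloor3K'\rfloor+1$. \qed

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

A \emph{network of width $L$} has variables and constraints. Each variable is a
vector over $\F$ of length at most $L$. Each constraint $c$ involves three
distinct variables and consists of a list of \emph{tests}. A test is an
arbitrary condition on at most three scalar entries of those variables, given
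by a truth table. Constraints on fewer variables are completed with private
dummy variables. Let $\Omega_c$ be the set of values of the three variables
that pass all tests of $c$. The network is \emph{satisfiable} if one assignment
meets all constraints.

A \emph{$(K,\delta)$-pseudo-solution} is a family of $K$-sparse functions
$\mu_c:\Omega_c\to\R$, possibly with negative values, such that
\begin{enumerate}[(i)]
\item the sum of the values of each $\mu_c$ is within $\delta$ of $1$;
\item if $c$ and $c'$ share a variable, the marginals of $\mu_c$ and $\mu_{c'}$
on that variable are within $\delta$ in $\ell_1$-norm.
\end{enumerate}
We shall reduce the width to a constant while keeping control of
pseudo-solutions. Each step arranges the entries of a constraint in a square
matrix, and compresses this matrix once from the right and once from the left.
The two compressions together prevent positive and negative values from
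cancelling.

\subsection{A reconstruction lemma}

Let $\ell\ge r+3$ and $\eta=1/(100\ell^4)$. Let $h_1,\dots,h_J$ be matrices as
in Lemma~\ref{lem:hash} that are $(K^*,\eta)$-lossless, and let $K\geq1$
satisfy $4\ell^4JK\le K^*$. The letter $T$ ranges over the three-element
subsets of $[\ell]$, of which there are at most $\ell^3/6$. We write $S_T$ for
the rows of a matrix $S$ indexed by $T$. Given sets
$\Omega_T\subseteq\F^{3\times\ell}$, put
\[
 \Omega:=\{S\in\F^{\ell\times\ell}:S_T\in\Omega_T\text{ for all }T\}.
\]
For $S\in\F^{\ell\times\ell}$, $Z\in\F^{\ell\times r}$, $U\in\F^{r\times\ell}$
and $V\in\F^{3\times\ell}$, define
\[
 \pi_b(S):=Sh_b^\top,\qquad\phi_{a,T}(Z):=(h_aZ,Z_T),\qquad
 \psi_b(U,V):=(Uh_b^\top,Vh_b^\top).
\]
Left and right multiplication commute, so
\begin{equation}\label{eq:commute}
 \phi_{a,T}(\pi_b(S))=\psi_b(h_aS,S_T).
\end{equation}
The families $(\pi_b)_b$ and $(\psi_b)_b$, and $(\phi_{a,T})_a$ for each $T$,
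are all $(K^*,\eta)$-lossless.

\begin{lemma}\label{lem:recon}
Let $\tau_b:\F^{\ell\times r}\to\R$ and
$\nu_{a,T}:\F^{r\times\ell}\times\Omega_T\to\R$ be $K$-sparse, and suppose that
\begin{equation}\label{eq:edge}
 \|(\phi_{a,T})_*\tau_b-(\psi_b)_*\nu_{a,T}\|\le\delta
 \qquad\text{for all }a,b,T .
\end{equation}
Then some $3K$-sparse $\mu:\Omega\to\R$ satisfies
$\E_b\|\tau_b-\pi_{b*}\mu\|\le\delta/\eta$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lossless}(c) to the maps $\pi_b$ on $\Omega$ and the sets
$W_b=\supp\tau_b$. This gives $\Lambda\subseteq\Omega$ with $|\Lambda|\le3K$.
Choose $\mu$ supported on $\Lambda$ to minimize
$\E_b\|\tau_b-\pi_{b*}\mu\|$, and call the minimum $M$. It is attained, being a
distance to a finite-dimensional subspace. Suppose that $\delta<\eta M$. We
shall construct a better $\mu$.

Subtract $\pi_{b*}\mu$ from $\tau_b$, and subtract the image of $\mu$ under
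$S\mapsto(h_aS,S_T)$ from $\nu_{a,T}$. From now on $\tau_b$ and $\nu_{a,T}$
denote these residuals. They are $4K$-sparse, and they satisfy \eqref{eq:edge}
by \eqref{eq:commute}. Also
\[
 \E_b\|\tau_b\|=M,\qquad\supp\tau_b\subseteq W_b\cup\pi_b(\Lambda).
\]
Put $\beta:=\ell^4\eta M=M/100$.

\paragraph{Step 1: absolute values are nearly consistent.}
Lemma~\ref{lem:lossless}(b) and \eqref{eq:edge} give
$\|\nu_{a,T}\|\le(M+\delta)/(1-2\eta)\le2M$ for all $a$ and $T$. Applying
Lemma~\ref{lem:lossless}(b) to both sides of \eqref{eq:edge} then gives
\begin{equation}\label{eq:transfer}
 \sum_T\E_{a,b}\big\|(\phi_{a,T})_*|\tau_b|-(\psi_b)_*|\nu_{a,T}|\big\|
 \le\frac{\ell^3}6(2\eta M+\delta+4\eta M)\le\beta .
\end{equation}
Consider conditions that may depend on $a,b,T$. The \emph{$\tau$-weight} of a
condition on $Z$ is $\sum_T\E_{a,b}|\tau_b|\{\text{it holds}\}$. The
\emph{$\nu$-weight} of a condition on $(U,V)$ is
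$\sum_T\E_{a,b}|\nu_{a,T}|\{\text{it holds}\}$. A condition on a pair
$(G,H)\in\F^{r\times r}\times\F^{3\times r}$ has both weights, through
$(G,H)=\phi_{a,T}(Z)$ and $(G,H)=\psi_b(U,V)$. By \eqref{eq:transfer}, they
differ by at most $\beta$.

\paragraph{Step 2: decoders.}
Add the marginals of $|\nu_{a,T}|$ on its $r+3$ rows, sum over $T$, and average
over $a$. The result is a nonnegative function on $\F^\ell$ with support of
size at most $4\ell^4JK$ and norm at most $\ell^4M$.
Lemma~\ref{lem:lossless}(a) gives maps $\mathsf D_b:\F^r\to\F^\ell$, which we
apply to matrices row by row, such that
\begin{equation}\label{eq:rowdec}
 \big(\mathsf D_b(Uh_b^\top),\mathsf D_b(Vh_b^\top)\big)\ne(U,V)
 \quad\text{has $\nu$-weight at most }\beta .
\end{equation}
The same lemma, applied to each $|\tau_b|$, gives maps
$\mathsf C_{a,b}:\F^{r\times r}\to\F^{\ell\times r}$ such that
$\mathsf C_{a,b}(h_aZ)\ne Z$ has $\tau$-weight at most $\beta$.

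Hence the condition $\mathsf C_{a,b}(G)_T\ne H$ has $\tau$-weight at most
$\beta$ and $\nu$-weight at most $2\beta$. Together with \eqref{eq:rowdec},
this shows that $\mathsf D_b(\mathsf C_{a,b}(Uh_b^\top))_T\ne V$ has
$\nu$-weight at most $3\beta$. Fix an index $b_0$ that does no worse than this
average, and set
$F_a(U):=\mathsf D_{b_0}(\mathsf C_{a,b_0}(Uh_{b_0}^\top))\in\F^{\ell\times\ell}$.
The map $F_a$ depends on neither $b$ nor $T$, and
\begin{equation}\label{eq:F}
 F_a(U)_T\ne V\quad\text{has $\nu$-weight at most }3\beta .
\end{equation}

\paragraph{Step 3: most $Z$ come from $\Omega$.}
Consider the following condition on $(G,H)$: the matrix
$S=F_a(\mathsf D_b(G))$ has $S_T\notin\Omega_T$ or $S_Th_b^\top\ne H$. Since
$V\in\Omega_T$ always, \eqref{eq:rowdec} and \eqref{eq:F} bound its
$\nu$-weight by $4\beta$. Its $\tau$-weight is thus at most $5\beta$. Put
$S_{a,b}(Z):=F_a(\mathsf D_b(h_aZ))$. Call $Z$ \emph{good} for $(a,b)$ if
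$S_{a,b}(Z)\in\Omega$ and $\pi_b(S_{a,b}(Z))=Z$. If $Z$ is not good, the
condition holds at $\phi_{a,T}(Z)$ for some $T$. Therefore
\begin{equation}\label{eq:good}
 \E_{a,b}|\tau_b|\{Z\text{ is not good}\}\le5\beta .
\end{equation}

\paragraph{Step 4: improving $\mu$.}
Fix any $T_0$, and let $\zeta_a$ be the image of $\nu_{a,T_0}$ under
$(U,V)\mapsto F_a(U)$. By \eqref{eq:edge}, the function $(S_{a,b})_*\tau_b$ is
within $\delta$ of the image of $\nu_{a,T_0}$ under
$(U,V)\mapsto F_a(\mathsf D_b(Uh_b^\top))$. With \eqref{eq:rowdec} this yields
\begin{equation}\label{eq:common}
 \E_{a,b}\|\zeta_a-(S_{a,b})_*\tau_b\|\le\delta+2\beta\le3\beta .
\end{equation}
Fix $a$ for which the averages over $b$ in \eqref{eq:good} and
\eqref{eq:common} sum to at most $8\beta$. Let $\tau_b'$ be the restriction of
$\tau_b$ to good $Z$, and let $\mu_b':=(S_{a,b})_*\tau_b'$. Then
\[
 \pi_{b*}\mu_b'=\tau_b',\qquad\E_b\|\tau_b-\tau_b'\|\le8\beta,\qquad
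 \E_b\|\zeta_a-\mu_b'\|\le8\beta .
\]
Let $\mu'$ be the restriction of $\zeta_a$ to the matrices $S$ that lie in
$\supp\mu_b'$ for at least half of the indices $b$. Every other $S$ contributes
at least $|\zeta_a(S)|/2$ to the last average, so
$\|\zeta_a-\mu'\|\le16\beta$. It follows that
\[
 \E_b\|\tau_b-\pi_{b*}\mu'\|\le8\beta+8\beta+16\beta<M .
\]
If $S\in\supp\mu_b'$, then $S\in\Omega$ and
$\pi_b(S)\in\supp\tau_b\subseteq W_b\cup\pi_b(\Lambda)$. By the defining
property of $\Lambda$, the function $\mu'$ is therefore supported on $\Lambda$.
So $\mu+\mu'$ contradicts the minimality of $\mu$.
\end{proof}

\subsection{One reduction of the width}

\begin{lemma}\label{lem:step}
Let $\ell=3\lceil\sqrt L\rceil$, and let $r,\eta,J,K^*$ and $(h_a)$ be as in
the previous subsection. A network $\mathcal N$ of width $L$ can be converted,
in time polynomial in $p$ and in its size, into a network $\mathcal N'$ of width
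$2r(r+3)\ell$ with at most $J^2\ell^3$ times as many constraints, such that:
\begin{enumerate}[(a)]
\item if $\mathcal N$ is satisfiable, so is $\mathcal N'$;
\item if $\mathcal N'$ has a $(K,\delta)$-pseudo-solution and
$4\ell^4JK\le K^*$, then $\mathcal N$ has a
$(3K,500\ell^4\delta)$-pseudo-solution.
\end{enumerate}
Each new constraint has the tests of at most one old constraint and
$O(r^2\ell)$ further tests.
\end{lemma}

\begin{proof}
Pad each variable of $\mathcal N$ with unread entries to form an
$(\ell/3)\times\ell$ matrix. A pseudo-solution of the padded network projects
to one of $\mathcal N$ with the same parameters. For a constraint $c$, stack
its three variables into an $\ell\times\ell$ matrix $S$. Let $\Omega_{c,T}$
consist of the values of $S_T$ that pass all tests of $c$ reading only rows in
$T$. Every test reads at most three rows, so $S\in\Omega_c$ exactly when
$S_T\in\Omega_{c,T}$ for all $T$.

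The new network has the variables
\[
 x_b\in\F^{(\ell/3)\times r},\qquad Z_{c,b}\in\F^{\ell\times r},\qquad
 Y_{c,a,T}\in\F^{r\times\ell}\times\F^{3\times\ell},
\]
for all old variables $x$, old constraints $c$, and indices $a,b,T$. Their
intended values are $xh_b^\top$, $Sh_b^\top$ and $(h_aS,S_T)$. There are two
kinds of constraints.
\begin{enumerate}[(I)]
\item For each $c$, each $b$ and each variable $x$ of $c$: the block of
$Z_{c,b}$ that belongs to $x$ equals $x_b$.
\item For each $c,a,b,T$: the second component of $Y_{c,a,T}$ lies in
$\Omega_{c,T}$, and $\phi_{a,T}(Z_{c,b})=\psi_b(Y_{c,a,T})$.
\end{enumerate}
The equality in (II) consists of $r(r+3)$ linear equations with at most $2\ell$
terms each. A private third variable holds their partial sums, so that tests
on three entries suffice. The width is as claimed, and each old constraint
produces at most $3J+J^2\ell^3/6\le J^2\ell^3$ new ones. The intended values
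prove (a).

For (b), let $\tau_{c,b}$ and $\nu_{c,a,T}$ be the marginals on $Z_{c,b}$ and
$Y_{c,a,T}$, each taken from one fixed constraint that contains the variable.
Every other marginal on that variable is within $\delta$ of the chosen one. The
constraints (II) show that $\nu_{c,a,T}$ is supported on
$\F^{r\times\ell}\times\Omega_{c,T}$, and that \eqref{eq:edge} holds with
$2\delta$ in place of $\delta$. Lemma~\ref{lem:recon} gives $3K$-sparse
functions $\mu_c$ on $\Omega_c$ with
\[
 \E_b\|\tau_{c,b}-\pi_{b*}\mu_c\|\le2\delta/\eta .
\]
In particular, the sum of $\mu_c$ is within $\delta+2\delta/\eta$ of $1$.

Suppose $c$ and $c'$ share a variable $x$. By the constraints (I), the
marginals of $\tau_{c,b}$ and $\tau_{c',b}$ on the block of $x$ are within
$3\delta$. Let $\xi$ be the difference of the marginals of $\mu_c$ and
$\mu_{c'}$ on $x$. It is $6K$-sparse, and its images under $x\mapsto xh_b^\top$
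have average norm at most $3\delta+4\delta/\eta$. By
Lemma~\ref{lem:lossless}(b),
\[
 \|\xi\|\le\frac{3\delta+4\delta/\eta}{1-2\eta}\le\frac{5\delta}\eta
 =500\ell^4\delta .\qedhere
\]
\end{proof}

\subsection{Completing the proof}

Start with one constraint of width $m$. Its tests say that the $m$ entries of
its first variable lie in $\{0,1\}$ and satisfy the clauses. If the formula is
unsatisfiable, then $\Omega_c$ is empty, so there is no pseudo-solution with
$\delta<1$.

At width $L$ we use the parameters
\[
 \ell=3\lceil\sqrt L\rceil,\qquad r=\lceil L^{1/10}\rceil,\qquad
 J=\lceil L^3p^{(\kappa+3)/r}\rceil,\qquad K^*=p^{\kappa+2}.
\]
Choose an integer $L_0\ge\max\{2^{40},(8(\kappa+3))^{10}\}$ so large that, for
all $L>L_0$,
\[
 r+3\le\ell,\qquad2r(r+3)\ell\le L^{3/4},\qquad500r\ell^5\le L^3,\qquad
 4\ell^3\le L^2 .
\]
Apply Lemma~\ref{lem:step} until the width is at most $L_0$.

We check that this is legitimate. The widths $L_1=m,L_2,\dots$ at which a step
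is taken satisfy $L_i>L_0$ and $L_{i+1}\le L_i^{3/4}\le2^{-10}L_i$. Hence
\[
 \prod_iL_i\le m^4,\qquad
 \sum_i\frac1{r_i}\le2L_0^{-1/10}\le\frac1{4(\kappa+3)} .
\]
The final number of constraints is therefore at most
\[
 \prod_iJ_i^2\ell_i^3\le\prod_iL_i^8\,p^{2(\kappa+3)/r_i}
 \le m^{32}p^{1/2}\le p .
\]
At each step, in particular, $\ell,J\le p$ and $4\ell^4J\le J^2\ell^3\le p$.
Lemma~\ref{lem:hash} applies because
\[
 r\ell(JK^*)^{1/r}\le r\ell p^{(\kappa+3)/r}\le r\ell J/L^3\le\eta J .
\]
Every constraint has polynomially many tests, so the total time is polynomial
in $p$.

Suppose the final network has a $(p^\kappa,1/p)$-pseudo-solution, and apply
Lemma~\ref{lem:step}(b) backward through the steps. The sparsity stays at most
$p^\kappa\prod_i3\le p^{\kappa+1}$, so the condition $4\ell^4JK\le K^*$ holds
each time. We reach a pseudo-solution of the first network with tolerance at
most
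\[
 \frac1p\prod_i500\ell_i^4\le\frac{m^{12}}p<1 .
\]
The formula is then satisfiable.

Finally, let $A_0u=b_0$ have one unknown $u(c,\omega)$ for each constraint $c$
of the final network and each $\omega\in\Omega_c$. Its equations are conditions
(i) and (ii) with $\delta=0$. There are at most $p^{\kappa'}$ unknowns, where
$\kappa'=3L_0+1$, and we pad with unknowns constrained to be zero. If the
formula is satisfiable, so is the final network, and a satisfying assignment
gives a $\{0,1\}$-valued solution with one nonzero entry per constraint.
Conversely, suppose a real solution has $\tail_{p^\kappa}(u)<1/p$. Keeping its
$p^\kappa$ largest entries in absolute value gives a
$(p^\kappa,1/p)$-pseudo-solution, so the formula is satisfiable. \qed

\begin{thebibliography}{99}\small

\bibitem{AR01} M.~Alekhnovich and A.~Razborov. Lower bounds for polynomial
calculus: non-binomial case. In \emph{FOCS}, 2001.

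\bibitem{ABX08} B.~Applebaum, B.~Barak and D.~Xiao. On basing lower-bounds for
learning on worst-case assumptions. In \emph{FOCS}, 2008.

\bibitem{ABSS97} S.~Arora, L.~Babai, J.~Stern and Z.~Sweedyk. The hardness of
approximate optima in lattices, codes, and systems of linear equations.
\emph{J. Comput. System Sci.}, 54, 1997.

\bibitem{AS98} S.~Arora and S.~Safra. Probabilistic checking of proofs: a new
characterization of NP. \emph{J. ACM}, 45, 1998.

\bibitem{Bel18} P.~C. Bellec. The noise barrier and the large signal bias of
the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem{BS06} E.~Ben-Sasson and M.~Sudan. Robust locally testable codes and
products of codes. \emph{Random Structures Algorithms}, 28, 2006.

\bibitem{BGIKS08} R.~Berinde, A.~Gilbert, P.~Indyk, H.~Karloff and M.~Strauss.
Combining geometry and combinatorics: a unified approach to sparse signal
recovery. In \emph{Allerton}, 2008.

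\bibitem{Bha26} V.~Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace
distortion. arXiv:2611.22531, 2026.

\bibitem{BGLR24} V.~Bhattiprolu, V.~Guruswami, E.~Lee and X.~Ren.
Inapproximability of finding sparse vectors in codes, subspaces, and lattices.
arXiv:2410.02636.

\bibitem{BDT24} R.-D. Buhai, J.~Ding and S.~Tiegel. Computational-statistical
gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

\bibitem{DHL17} A.~Dalalyan, M.~Hebiri and J.~Lederer. On the prediction
performance of the Lasso. \emph{Bernoulli}, 23, 2017.

\bibitem{FG15} M.~Forbes and V.~Guruswami. Dimension expanders via rank
condensers. arXiv:1411.7455, 2014.

\bibitem{FKT15} D.~Foster, H.~Karloff and J.~Thaler. Variable selection is
hard. In \emph{COLT}, 2015.

\bibitem{FS11} R.~Foygel and N.~Srebro. Fast-rate and optimistic-rate error
bounds for L1-regularized regression. Preprint, 2011.

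\bibitem{Gao26} S.~Gao. Mathematics and efficiency of Song's CVP hardness
reduction. arXiv:2610.39211, 2026.

\bibitem{GWYY15} D.~Ge, Z.~Wang, Y.~Ye and H.~Yin. Strong NP-hardness result
for regularized $L_q$-minimization problems with concave penalty functions.
Preprint, 2015.

\bibitem{GVV24} A.~Gupte, N.~Vafa and V.~Vaikuntanathan. Sparse linear
regression and lattice problems. In \emph{TCC}, 2024.

\bibitem{KT22} I.~Kalev and A.~Ta-Shma. Unbalanced expanders from multiplicity
codes. In \emph{APPROX/RANDOM}, 2022.

\bibitem{KKMR21} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. On the power of
preconditioning in sparse linear regression. In \emph{FOCS}, 2021.

\bibitem{KKMR24} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with
latents: efficient estimation, covariate rescaling, and
computational-statistical gaps. In \emph{COLT}, 2024.

\bibitem{KTK80} M.~Kozlov, S.~Tarasov and L.~Khachiyan. The polynomial
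solvability of convex quadratic programming. \emph{USSR Comput. Math. Math.
Phys.}, 20, 1980.

\bibitem{LMW26} H.~Lin, V.~Mirrokni and D.~P. Woodruff. The condition-number
barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem{RWY11} G.~Raskutti, M.~J. Wainwright and B.~Yu. Minimax rates of
estimation for high-dimensional linear regression over $\ell_q$-balls.
\emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{ZWJ14} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Lower bounds on
the performance of polynomial-time algorithms for sparse linear regression. In
\emph{COLT}, 2014.

\bibitem{ZWJ17} Y.~Zhang, M.~J. Wainwright and M.~I. Jordan. Optimal prediction
for sparse linear models? Lower bounds for coordinate-separable M-estimators.
\emph{Electron. J. Stat.}, 11:752--799, 2017. Statements are quoted from
arXiv:1503.03188.

\end{thebibliography}
\end{document}
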